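# SINGLE-INEQUALITY OPERATORS NEED CUBICALLY MANY ROUNDS ON THE SUBTOUR POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chvátal-Gomory cuts, their 0/1 strengthenings and knapsack cuts are all deduced from a single inequality valid for the current relaxation. We prove that every operator of this kind needs $\Omega(n^3)$ rounds to derive the traveling salesman polytope from the subtour elimination polytope on $n$ cities. The published lower bounds known to us are linear in $n$. Our bound persists if, for each cut, the operator may also use any $2^{\kappa n}$ subtour constraints, where $\kappa>0$ is a small absolute constant, and may assume that every solution is a 2-factor with at most two cycles. It is tight for every such operator that is at least as strong as the Chvátal-Gomory operator. In particular, the knapsack closure and the 0/1 strengthening of the Chvátal-Gomory closure have rank $\Theta(n^3)$ on this polytope, whose dimension is $\Theta(n^2)$. In contrast, split cuts, which are deduced from two inequalities, need only $O(n\log n)$ rounds.

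## 1. Introduction

A cutting-plane operator tightens a relaxation by adding all inequalities of a certain kind at once. Its *rank* on a polytope is the number of rounds after which only the integral hull is left. For the Chvátal-Gomory operator (see Chvátal [1973]) the worst-case rank in $[0,1]^N$ is now known to be $\Theta(N^2)$. The lower bound is due to Rothvoß and Sanità [2017], and Del Pia [2026] removed the logarithm from the upper bound of Eisenbrand and Schulz [2003]. Lift-and-project operators never need more than $N$ rounds.

Pokutta [2011] proposed an explanation for this difference. A Chvátal-Gomory cut is read off from one valid inequality, and this shortage of information, rather than the crude rounding, should be what makes the operator slow. As evidence he studied the generalized operators $GCG_S$, which push a valid inequality until it meets a point of a set $S$ (see also Dunkel and Schulz [2012] for $S=\{0,1\}^N$). For $\{0,1\}^N\subseteq S\subseteq\mathbb Z^N$ he found polytopes of rank at least $N+\log N-2$. He left open whether rank above the dimension occurs for *all* operators deducing from a single inequality. The strongest of these is the knapsack closure of Fischetti and Lodi [2010]. The published lower bounds for it that we know of do not exceed the dimension (see Bodur et al. [2018], Fleming et al. [2021], Dash and Dubey [2021]).

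A natural test case is the subtour elimination polytope $H_n$ of the traveling salesman problem, which has $N=\binom n2$ variables. Chvátal et al. [1989] showed that its Chvátal-Gomory rank is $\Omega(n)$, and Pokutta [2011] extended this to $GCG_S$. Cook and Dash [2001] proved a linear lower bound for Chvátal-Gomory cuts combined with the semidefinite Lovász-Schrijver operator, and showed that $n+1$ rounds of that combination suffice. We are not aware of a published superlinear lower bound for $H_n$, even for the classical operator.

**Contribution.** We show that every operator deducing from a single inequality needs $\Omega(n^3)$ rounds on $H_n$. We prove this for a much stronger operator (Definition 2.1, Theorem 5.5). It has unlimited computational power, and for each cut it may use

1. one inequality valid for the current relaxation;
2. any $2^{\kappa n}$ subtour constraints, chosen anew for that cut, where $\kappa>0$ is a small absolute constant;
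3. the fact that every solution is a 2-factor with at most two cycles.

With all subtour constraints in (2), or with one cycle in (3), a single round would suffice. With two inequalities in (1), $O(n\log n)$ rounds suffice, even without (2) and (3) (Proposition 7.1). We also show that $O(n^3)$ classical Chvátal-Gomory rounds suffice (Theorem 6.2). Hence all operators between these two have rank $\Theta(n^3)=\Theta(N^{3/2})$ on $H_n$ (Corollary 6.3). This answers Pokutta's question and confirms his explanation on a standard relaxation.

Like Chvátal et al. [1989] and Pokutta [2011], we follow a fractional point as it moves towards the integral hull. From Rothvoß and Sanità [2017] we take the idea of slowing it down with weights that are hard to approximate by integers. Their argument concerns integral normals and rounded right-hand sides. Against our operator we must instead exhibit many infeasible 2-factors just beyond any proposed cut, and we must do so on $\Omega(n^2)$ binary scales. There are only $2^{O(n\log n)}$ 2-factors, so generic weights will not do. We store the weights in two tables with $\Theta(n)$ rows, each row serving $\Theta(n)$ scales, and pass the fractional point from row to row. Whether one of our 2-factors is a tour depends on a parity that averages do not reveal.

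**Outline.** Section 2 defines the operators. We construct the weights in Section 3 and the 2-factors in Section 4. The lower bound is proved in Section 5 and the upper bound in Section 6. Section 7 treats two inequalities, and Section 8 contains final remarks.

## 2. Operators deducing from a single inequality

Let $[n]:=\{1,\dots,n\}$ and $N:=\binom n2$. Logarithms are to base 2, and $x(A):=\sum_{i\in A}x_i$. For $W\subseteq[n]$ let $\partial W$ be the set of edges of the complete graph with exactly one end in $W$. The *subtour elimination polytope* is
$$H_n:=\{x\in[0,1]^N\mid x(\partial\{v\})=2\ \ \forall v\in[n],\quad x(\partial W)\ge2\ \ \forall\,\emptyset\ne W\subsetneq[n]\}.$$
Its integral hull $T_n$ is the convex hull of the tours. We identify edge sets with incidence vectors and write $C_n$ for the set of 2-factors with at most two cycles.

Let $Q$ be a closed convex set with $T_n\subseteq Q\subseteq H_n$, and let $Q'$ denote its Chvátal-Gomory closure. The *knapsack closure* $KC(Q)$ is the intersection of the sets $\operatorname{conv}\{x\in\{0,1\}^N\mid cx\le\delta\}$ over all inequalities $cx\le\delta$ valid for $Q$. For $C_n\subseteq S\subseteq\mathbb Z^N$, the closure $GCG_S(Q)$ is defined by the cuts $cx\le\max\{cy\mid y\in S,\ cy\le\delta\}$ over all rational valid inequalities. Thus $GCG_{\mathbb Z^N}(Q)=Q'$.

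An operator $M$ *deduces from single inequalities* if $M(Q)$ is defined by cuts each of which holds for all 0/1 points satisfying some one inequality valid for $Q$. In that case $KC(Q)\subseteq M(Q)$. We write $\operatorname{rk}_M(H_n)$ for the least $r$ with $M^r(H_n)=T_n$.

**Definition 2.1.** For an integer $p\ge0$ let
$$K_p(Q):=\bigcap_{(c,\delta),\,\mathcal W}\operatorname{conv}\{x\in C_n\mid cx\le\delta,\ \ x(\partial W)\ge2\ \ \forall W\in\mathcal W\}.$$
Here $cx\le\delta$ ranges over all real inequalities valid for $Q$, and $\mathcal W$ over all families of at most $p$ nonempty proper subsets of $[n]$.

**Remark 2.2.** The set $K_p(Q)$ is closed and convex, lies between $T_n$ and $Q$, and is monotone in $Q$. It is contained in $KC(Q)$ and in every $GCG_S(Q)$, and these are contained in $Q'$. If an operator $M$ satisfies $K_p(Q)\subseteq M(Q)\subseteq Q$ for all $Q$, then induction gives $K_p^r(H_n)\subseteq M^r(H_n)$. So a lower bound for $K_p$ applies to $M$.

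## 3. Weights with dense signed sums

In Sections 3 to 5, $m$ is a sufficiently large even integer and $\gamma:=1/2000$. All implied constants are absolute. For real $x$ let $\|x\|$ be the distance to the nearest integer. Given bits $\beta_0,\dots,\beta_{m-1}$, put
$$\alpha_m:=0,\qquad \alpha_j:=\tfrac12(\beta_j+\alpha_{j+1}),\qquad \rho:=\alpha_0 .$$
Thus $\alpha_j$ has the binary expansion $0.\beta_j\dots\beta_{m-1}$. Sums over $j$ run from $0$ to $m-1$.

**Lemma 3.1.** *Let $j_0:=\lfloor\gamma^2m/2\rfloor$. The bits can be chosen so that $2^{-j_0-1}\le\rho\le2^{-j_0}$ and*
$$\sum_j\|\theta\alpha_j\|\ge\gamma m\qquad\text{for all real }\theta\text{ with }\tfrac1{32}\le|\theta|\le2^{\gamma m}.$$

*Proof.* Let $L:=m/2$. Set $\beta_{j_0}=1$ and $\beta_j=0$ for the other $j<L$. This gives the bounds on $\rho$. Draw the remaining bits uniformly and independently.

Let $q\le2^{L/100}$ be a positive integer and $2^v$ the largest power of 2 dividing it. The first $L-v$ binary digits of $q\alpha_L\bmod1$ are independent fair bits. By Hoeffding's inequality, fewer than $L/4$ pairs of consecutive digits differ with probability at most $e^{-0.08L}$. By the union bound we can fix bits for which this happens for no $q$.

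If digits $i+1$ and $i+2$ differ, then $\|q\alpha_{L+i}\|=\|2^iq\alpha_L\|\ge1/4$. Hence $\sum_{j\ge L}\|q\alpha_j\|\ge L/16$ for all these $q$. The case $q=1$ also shows that at least $L/8$ of the bits equal 1.

We may assume $\theta>0$. If $\|\theta\|<1/32$, comparison with the nearest integer gives $\sum_j\|\theta\alpha_j\|\ge L/16-L/32$. Otherwise the identity $\theta\beta_j=2\theta\alpha_j-\theta\alpha_{j+1}$ gives $3\sum_j\|\theta\alpha_j\|\ge L/256$. In both cases the sum is at least $\gamma m$. □

We fix such bits. The signed sums of the $\alpha_j$ are then dense, and they remain so under perturbations whose total size is proportional to $m$ times the required accuracy. This factor $m$ will determine the speed of the operator.

**Lemma 3.2.** *Let $2^{-\gamma^2m}\le\Delta\le1/m$, and let $\omega\in\mathbb R^m$ satisfy $\sum_j|\omega_j-\alpha_j|\le\gamma m\Delta/4$. For every $\tau\in[-1,1]$ there is $\nu\in\{\pm1\}^m$ with $|\omega\nu-\tau|\le\Delta$.*

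*Proof.* We use Selberg's minorant (see Vaaler [1985]),
$$f(x):=\frac{\sin^2\pi x}{\pi^2x^2(1-x^2)}=\int_{-1}^1\hat f(\xi)e^{2\pi i\xi x}\,d\xi,\qquad \hat f(\xi)=1-|\xi|+\frac{\sin2\pi|\xi|}{2\pi}.$$
We have $f(x)\le0$ for $|x|\ge1$. Moreover $0\le\hat f\le1$, and $\hat f\ge1/2$ on $[-1/2,1/2]$. It suffices to show that, for uniformly random $\nu$, the quantity
$$\frac2\Delta\,\mathbb E f\Big(\frac{\omega\nu-\tau}\Delta\Big)=\int_{|\theta|\le2/\Delta}\hat f(\Delta\theta/2)\cos(\pi\theta\tau)\prod_j\cos(\pi\theta\omega_j)\,d\theta$$
is positive.

Since $|\omega_j|\le2$, the integrand is nonnegative for $|\theta|\le1/32$, and at least $1/8$ for $|\theta|\le1/(32\sqrt m)$. This range contributes at least $1/(128\sqrt m)$.

For the remaining $\theta$, Lemma 3.1 gives $\sum_j\|\theta\omega_j\|\ge\gamma m/2$. By $|\cos\pi x|\le e^{-4\|x\|^2}$ and Cauchy-Schwarz, the product is at most $e^{-\gamma^2m}$ in absolute value. So this range contributes at most $4(2/e)^{\gamma^2m}$ in absolute value, which is smaller. □

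Next we define vectors that force an almost tight inequality to have coefficients nearly proportional to the $\alpha_j$. Partition $k:=8m$ *slots* into *registers* $R_0,\dots,R_{m-1}$ of size 6 and a set $U$ of size $2m$. Let $a\in\mathbb R^k$ equal $\alpha_j$ on $R_j$ and 1 on $U$. Define three subsets of $\{\pm1\}^k$.

- $Z_0$ consists of all $z$ for which some $\zeta\in\{\pm1\}^m$, with $\zeta_{-1}:=0$, satisfies
$$z(R_j)=4\zeta_j-2\zeta_{j-1}\ \text{ for all }j,\qquad z(U)=-2\sum_j\beta_j\zeta_j.$$
- $Z_U$ consists of all $z$ with $z(U)=2$ and all register sums 0.
- $Z_R$ consists of all $z$ with $z(R_0)=2$, all other register sums 0, and $z(U)=0$.

On these sets $az$ equals $0$, $2$ and $2\rho$, respectively. Every $\zeta$ occurs, and $Z_0=-Z_0$. The averages of $Z_U$ and $Z_R$ are $2u$ and $2u_0$, where $u:=\mathbf 1_U/(2m)$ and $u_0:=\mathbf 1_{R_0}/6$.

In each register we mark two *free slots* $(j,1)$ and $(j,2)$. For $\zeta=(1,\dots,1)$ every register contains both signs. We may therefore fix $z^\circ\in Z_0$ with $z^\circ_{(j,1)}=1$ and $z^\circ_{(j,2)}=-1$ for all $j$.

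**Lemma 3.3.** *Let $y\in\mathbb R^k$ satisfy $yz\le\sigma$ on $Z_0$, and put $\theta:=yu$. Then*
$$|yu_0-\theta\rho|\le\sigma/2\qquad\text{and}\qquad\sum_j|y_{(j,h)}-\theta\alpha_j|\le2\sigma\quad(h=1,2).$$

*Proof.* Let $\bar y_j$ be the average of $y$ on $R_j$. Put $f_j:=\bar y_j-\theta\alpha_j$ and $f_m:=0$. The average of $yz$ over all $z\in Z_0$ belonging to a given $\zeta$ is $2\sum_j\zeta_j(2f_j-f_{j+1})$. Maximizing over $\zeta$ gives
$$\sum_j|f_j|\le\sum_j|2f_j-f_{j+1}|\le\sigma/2.$$
This proves the first claim.

Now take $\zeta=(1,\dots,1)$, and in each register place $+1$ on a largest and $-1$ on a smallest entry of $y$. Swapping these two signs in every register gives another element of $Z_0$. Since $|yz|\le\sigma$ on $Z_0$, we get $\sum_j(\max_{R_j}y-\min_{R_j}y)\le\sigma$. The second claim follows. □

## 4. A family of 2-factors with a hidden parity

A *state* is a tuple $(t,z,t',z')$ with $t,t'\in\{0,\dots,m-1\}$ and $z,z'\in\{\pm1\}^k$. We think of two *tables*, opened at *rows* $t$ and $t'$, with contents $z$ and $z'$. The *value* of the state is $\rho^t\,az+\rho^{t'}az'$. A state is *good* if one of the following holds:

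- (G1) $z,z'\in Z_0$;
- (G2) $t'=t$, and $(z,-z')$ or $(-z,z')$ lies in $Z_U\times Z_U$;
- (G3) $t'=t+1$, and $(z,-z')$ or $(-z,z')$ lies in $Z_R\times Z_U$.

Good states have value 0. A *pattern* is a vector $\pi\in\{\pm1\}^m$. It is *odd* or *even* according to its number of entries $+1$. Since $m$ is even, $\pi$ and $-\pi$ have the same parity. A *configuration* is a state together with a pattern, such that the state is good or the pattern is even.

**The formula.** The *visible bits* are the entries of $z,z',\pi$ and, for each table, $m-1$ *row bits*. The $j$-th row bit is true if and only if the row is at least $j$.

Take a circuit of fan-in two that reads private copies of the visible bits. It computes the parity of the copied pattern, and it checks that the other copies encode a good state. Here $O(m)$ gates suffice: $\zeta_j$ is the sign of $z(R_j)$, rows can be compared bitwise, and $O(m)$ bits can be counted with $O(m)$ gates. The inputs and gate values of the circuit are the *hidden bits*. We impose these constraints:

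- all gates are evaluated correctly and the check succeeds;
- every row bit and every pattern bit equals its copy;
- if the computed parity is odd, every entry of $z$ and $z'$ equals its copy.

The visible assignments that extend to satisfying ones are exactly the configurations. For an even pattern, the copies may hold any good state with the correct rows.

As in the private circuits of Ishai et al. [2003], we replace each hidden bit by the sum modulo 2 of six new variables, its *shares*. Each individual constraint involves one to three hidden bits, or one or two hidden bits and one visible bit. We write it as a set of clauses, one for each forbidden assignment of all its variables. There are $O(m)$ clauses. Each has at most 18 literals, at least six share literals, and at most one visible literal.

A *solution* is a satisfying assignment together with a *selection* of one true literal in every clause. Given a configuration, a literal is *live* if it is a share literal or a true visible literal.

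**Lemma 4.1.** *Fix a configuration and hidden bits satisfying the constraints, and draw the shares uniformly subject to their sums. In each clause a true literal can be selected at random so that its overall distribution is uniform on the live literals. The same holds for any distribution obtained from the uniform one by moving mass $1/50$ from one live literal to another.*

*Proof.* By the max-flow min-cut theorem, a distribution is attainable if the mass of each set $A$ of live literals is at most the probability that $A$ contains a true literal. This probability is 1 if $A$ contains a visible literal or all live literals. For any other nonempty $A$ it is at least $1-2^{-\min(|A|,5)}$, since any five shares are independent and unbiased. The uniform mass of $A$ is at most $\min(|A|/6,\,17/18)$, which is smaller by more than $1/50$. □

**The 2-factors.** We now pass to the traveling salesman problem. We use the classical reductions through stable sets and directed Hamiltonian cycles (see Karp [1972]), and add the two tables and a ladder that tests the parity.

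**Proposition 4.2.** *There is a constant $C_0$ such that, for $n\ge C_0m$, every solution can be assigned a 2-factor $Y$ on $[n]$, its* cover, *with the following properties.*

1. *If the pattern is odd, $Y$ is a tour. If it is even, $Y$ has exactly two cycles, and their node sets determine the pattern.*
2. *$Y=A+B_t(z)+B'_{t'}(z')$. Here $B_t$ and $B'_{t'}$ are affine maps, and $A$ is a fixed affine function of the visible bits, the shares and the indicators of the selection.*
3. *A convex combination of covers whose patterns average to 0 lies in $H_n$.*
4. *There is a linear function $\Lambda$ that maps each cover to the value of its state. It vanishes at every point of $T_n$ in the affine hull of the covers.*

*Proof.* Let $G$ have a vertex for each literal of each variable, and a vertex $(C,\ell)$ for each literal $\ell$ of each clause $C$. The two literals of a variable form a *group*, and so do the vertices of a clause. Make each group a clique, and join $(C,\ell)$ to the negation of $\ell$. Then $G$ has $O(m)$ vertices and edges. Solutions correspond to the stable sets $\chi$ that meet every group.

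*The digraph.* Number the vertices $v_1,\dots,v_q$ so that the literals $\pi_j=1$, $j\in[m]$, occur in the order of $j$. Take nodes $s_0,\dots,s_q$ with $s_q=s_0$. For each edge $e=vv'$ of $G$ take four nodes $e_1,\dots,e_4$ and the arcs
$$e_1e_2,\quad e_2e_1,\quad e_3e_4,\quad e_4e_3,\quad e_2e_3,\quad e_1e_4 .$$
In this gadget $v$ has entry $e_1$ and exit $e_4$, while $v'$ has entry $e_2$ and exit $e_3$.

The *long route* of $v_i$ visits the gadgets of the edges at $v_i$ in a fixed order. Its arcs lead from $s_{i-1}$ to the first entry, from each exit to the next entry, and from the last exit to $s_i$. The *short route* of $v_i$ is the arc $s_{i-1}s_i$, except in the following two cases.

- Each table has $k+m-1$ nodes, its *sites*. A short route through a site $b$ consists of the arcs $s_{i-1}b$ and $bs_i$. For the $j$-th row bit, the positive literal goes through site $j$ and the negative literal through site $j+k$. Each literal of a slot has one short route through every site of its table.
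- There is a directed *side cycle* $o_0,\dots,o_m$ with $o_m=o_0$. If $v_i$ is the literal $\pi_j=1$, its short route consists of $s_{i-1}o_j$ and $o_{j-1}s_i$, which are used instead of $o_{j-1}o_j$. We call this the $j$-th *switch*.

The digraph has $O(m)$ nodes. Split each node into an in-node and an out-node joined by a *forced* edge, and turn each arc into an edge from an out-node to an in-node. Subdivide one forced edge until there are $n$ nodes. Directed cycle covers correspond to the 2-factors of this graph that contain all forced edges, and the number of cycles is preserved.

*The covers.* Given a solution $\chi$, use the short route of $v$ if $\chi_v=1$ and the long route otherwise. If a table is at row $t$, its row bits leave exactly the sites $t+1,\dots,t+k$ vacant. We send slot $i$ through site $t+i$.

The gadget of $vv'$ is traversed as $e_1e_2e_3e_4$ if only $v$ takes its long route, and as $e_2e_1e_4e_3$ if only $v'$ does. If both do, we use $e_1e_4$ and $e_2e_3$. Apart from the short routes of the slots, every arc has value $\chi_v$ or $1-\chi_v$ for a fixed vertex $v$. This proves (2).

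The cover consists of two tracks, which exchange places at switch $j$ exactly if $\pi_j=1$. So there is one cycle if $\pi$ is odd. If $\pi$ is even there are two, and each passes every switch once. In that case $o_{j-1}$ and $o_j$ lie on different cycles exactly if $\pi_j=1$. This proves (1).

For (3), only a set $W$ that is the node set of a cycle of a two-cycle cover needs checking, since all covers satisfy the other constraints. For such a $W$, at each switch one of the arcs $o_{j-1}o_j$ and $s_{i-1}o_j$ lies in $\partial W$. Both have value $1/2$ in the given combination, so $x(\partial W)\ge m/2\ge2$.

For (4), consider the arc by which the literal $z_i=\pm1$ enters site $t+i$. Give it the coefficient $\pm\rho^ta_i$, and do the same for the second table. This defines $\Lambda$.

Let $x\in T_n$ lie in the affine hull of the covers, and write $x$ as a convex combination of tours with positive weights. We repeatedly use one observation: an inequality that holds for all these tours, and is tight for all covers, is tight for all these tours.

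First, by the bounds $0\le x_e\le1$, the tours are Hamiltonian cycles of the digraph. In such a cycle, the degree conditions in the gadget of $vv'$ make the following equivalent: the entering arc of $v$ is used; $e_2e_1$ is unused; $e_2e_3$ is used; $e_4e_3$ is unused; the leaving arc of $v$ is used. The analogous statement holds for $v'$. So the arcs of a long route are all used or all unused, and we put $\chi_v=1$ in the latter case. The set $\chi$ is stable, since otherwise some $e_1e_2e_1$ is a subtour.

Second, $\sum_v\chi_v$ is at most the number of groups. So equality holds and $\chi$ is a solution.

Third, suppose that a table is at row $t$. Let $b_i$ and $b_i'$ be the sites on the two short-route arcs used by the true literal of slot $i$. Both sequences are permutations of $t+1,\dots,t+k$. By the rearrangement inequality,
$$\sum_{i\in[k]} i\,(b_i+b_i')\le2\sum_{i\in[k]} i\,(t+i),$$
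with equality only if $b_i=b_i'=t+i$ for all $i$. Since $t$ is the number of true row bits, this inequality is linear in the arc variables. Hence it is tight.

Each of our tours is therefore the cover of a solution. By (1) its pattern is odd, so its state is good and has value 0. Thus $\Lambda(x)=0$. □

Given a configuration $X$, draw a solution as in Lemma 4.1 with uniform selections, and let $\varphi(X)$ be the expected cover. Every share has mean $1/2$, and the distribution of the selection in a clause depends on at most one visible bit. So $\varphi(X)$ does not depend on the hidden bits, and Proposition 4.2(2) gives
$$\varphi(t,z,t',z',\pi)=x_{t,t'}+L_tz+L'_{t'}z'+J\pi,\qquad x_{t,t'}+x_{t',t}=x_{t,t}+x_{t',t'}, \tag{4.1}$$
with points $x_{t,t'}$ and linear maps $L_t,L'_{t'},J$. Averaging over two opposite patterns, we obtain
$$x_{t,t'}+L_tz+L'_{t'}z'\in\begin{cases}H_n&\text{for every state,}\\ T_n&\text{for every good state.}\end{cases}\tag{4.2}$$
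In particular $x_{t,t'}\in T_n$. Averaging over the states in (G2) and (G3) gives
$$x_{t,t}\pm2(L_tu-L'_tu)\in T_n,\qquad x_{t,t+1}\pm2(L_tu_0-L'_{t+1}u)\in T_n. \tag{4.3}$$

## 5. The cubic lower bound

We follow the points $b_t+\varepsilon d_t$, where
$$d_t:=L_tu,\qquad b_t:=\frac1{2m}\sum_{s=0}^{m-1}(x_{t,s}+x_{s,t})=\frac12x_{t,t}+\frac1{2m}\sum_{s=0}^{m-1}x_{s,s}\in T_n .$$
They lie in the affine hull of the covers, and $\Lambda(b_t+\varepsilon d_t)=\varepsilon\rho^t$. By (4.2) and Proposition 4.2(4),
$$b_t+\varepsilon d_t\in H_n\setminus T_n\qquad\text{for }0<\varepsilon\le1/2. \tag{5.1}$$

For an inequality $cx\le\delta$ valid for $T_n$, write $\sigma(x):=\delta-cx$ for its slack. The two expressions for $b_t$ give, for all $s$,
$$\sigma(x_{t,t})\le2\sigma(b_t),\qquad \sigma(x_{t,s}),\ \sigma(x_{s,t}),\ \sigma(x_{s,s}),\ \sigma(b_s)\le2m\,\sigma(b_t). \tag{5.2}$$

By Proposition 4.2(2), $cY$ is a sum of three parts: a term depending only on the configuration, a term $c_yy$ for each share $y\in\{0,1\}$, and a term $c_{C,\ell}$ for each clause $C$ with selected literal $\ell$. We first show that the last two parts vary little when the slack is small.

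**Lemma 5.1.** *Let $cx\le\delta$ be valid for $T_n$. Fix rows $t,t'$ and put $\sigma^*:=\sigma(x_{t,t'})$. Let $\operatorname{osc}_C$ be the largest difference between coefficients $c_{C,\ell}$ of literals that are live in some configuration with these rows. Then*

1. $\sum_C\operatorname{osc}_C\le100\sigma^*$;
2. *every cover $Y$ with state $(t,z^\circ,t',z^\circ)$ or $(t,-z^\circ,t',-z^\circ)$ satisfies $|cY-cx_{t,t'}|=O(m\sigma^*)$.*

*Proof.* Fix an odd pattern $\pi^\circ$ and let $X^\pm:=(t,\pm z^\circ,t',\pm z^\circ,\pm\pi^\circ)$. All covers over $X^\pm$ are tours, and the slacks of $\varphi(X^+)$ and $\varphi(X^-)$ add up to $2\sigma^*$.

In every clause, move mass $1/50$ from the live literal with the smallest coefficient to the one with the largest. By Lemma 4.1 the expected cover stays in $T_n$. So the differences between these coefficients sum to at most $50\sigma(\varphi(X^\pm))$. Every literal in question is live in $X^+$ or $X^-$, and the share literals are live in both. This gives (1).

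Next, condition the random tour over $X^+$ on either value of one share $y$. The other shares keep mean $1/2$, and the mean of the selection part changes by at most $100\sigma^*$. Hence $|c_y|/2\le102\sigma^*$. So every cover $Y$ over a configuration $X$ with rows $t,t'$ satisfies $|cY-c\varphi(X)|=O(m\sigma^*)$.

Each unit vector and its negative is an average of odd patterns. Therefore each entry of $cJ$ is at most $\sigma^*$ in absolute value. Finally, $|c(L_tz^\circ+L'_{t'}z^\circ)|\le\sigma^*$ by (4.2). Now (2) follows from (4.1). □

**Random cubes.** Fix a row $t$ and an even pattern $\pi$. We write $b_t$ as an average of centers of cubes whose vertices are two-cycle covers.

Choose uniformly a row $s$, a sign $\pm$, and one of the two tables, which we call *active*. Open the active table at row $t$ and the other at row $s$. Give both the content $\pm z^\circ$, and take the pattern $\pm\pi$. Put this configuration into the copies, evaluate the circuit, and draw shares and uniform selections as in Lemma 4.1.

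Since the pattern is even, we may overwrite the visible bits in the free slots of the active table by any $\nu\in\{\pm1\}^{2m}$, keeping all shares. For each clause containing one of these bits we draw two selections in advance, one for each value of the bit, again by Lemma 4.1. Let $\psi(\nu)$ be the resulting cover. No clause contains two visible bits, so $\psi$ is affine:
$$\psi(\nu)=\psi(0)+\sum_j\sum_{h=1}^2\nu_{j,h}\,g_{j,h}.$$
By (4.1) and the random sign,
$$\mathbb E\,\psi(0)=b_t. \tag{5.3}$$
This is why there are two tables. The point $b_t$ involves all rows, and yet every cube has its free slots in row $t$.

**Lemma 5.2.** *Let $cx\le\delta$ be valid for $T_n$ and put $\sigma:=\sigma(b_t)$. For every outcome $\psi$ there is a number $\theta$ with*
$$|\theta-cd_t|\le\sigma,\qquad\sum_j|cg_{j,h}-\theta\alpha_j|\le204\sigma\quad(h=1,2),\qquad|c\psi(0)-cb_t|=O(m^2\sigma).$$

*Proof.* Let $y$ be $cL_t$ or $cL_t'$, according to the active table, and put $\theta:=yu$. The first bound follows from (4.3) and (5.2).

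By (4.2) and (5.2) we have $yz\le2\sigma$ on $Z_0$. So Lemma 3.3 gives $\sum_j|y_{(j,h)}-\theta\alpha_j|\le4\sigma$. The numbers $cg_{j,h}$ and $y_{(j,h)}$ differ only in that the first uses the drawn selections and the second their means. Their difference is therefore at most the sum of $\operatorname{osc}_C$ over the clauses containing this slot's visible bit. These clauses contain no row bit, so Lemma 5.1(1) with rows $t,t$ bounds the total by $200\sigma$. This gives the second bound.

The vertex of the cube at which the free slots keep their values from $\pm z^\circ$ is $\psi(0)\pm\sum_j(g_{j,1}-g_{j,2})$. Its $c$-value is within $408\sigma$ of $c\psi(0)$. By Lemma 5.1(2) and (5.2), it is also within $O(m^2\sigma)$ of $cb_t$. □

We can now bound the progress of one round.

**Proposition 5.3.** *There is a constant $C_1$ with the following property. Let $p<2^{m-2}$ and $\rho\le\varepsilon\le m^{-5}$. Let $Q$ be closed and convex with $T_n\subseteq Q\subseteq H_n$. If $b_t+\varepsilon d_t\in Q$, then*
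$$b_t+(1-C_1/m)\,\varepsilon\,d_t\in K_p(Q).$$

*Proof.* Write $b:=b_t$ and $d:=d_t$. Put
$$\Delta:=\frac{1632\,\varepsilon}{\gamma m},\qquad\varepsilon':=\Big(1-\frac2m\Big)\varepsilon-8\Delta.$$
Then $\varepsilon'=(1-C_1/m)\varepsilon$ for a constant $C_1$. Let $K$ be one of the convex hulls in Definition 2.1, given by $cx\le\delta$ and $\mathcal W$. Suppose that $b+\varepsilon'd\notin K$.

Separate this point strictly from $K$ by a vector $w$. Since $b\in T_n\subseteq K$, we have $wd>0$. After scaling,
$$wd=1,\qquad w(x-b)<\varepsilon'\quad\text{for all }x\in K. \tag{5.4}$$
In particular $wx\le wb+\varepsilon$ is valid for $T_n$, with slack $\varepsilon$ at $b$.

*Step 1: avoiding the subtour constraints.* By Proposition 4.2(1), all covers that violate a given subtour constraint have the same pattern. There are $2^{m-2}>p$ pairs of opposite even patterns. Choose a pair $\pm\pi$ whose covers satisfy all constraints from $\mathcal W$, and draw a random cube $\psi$ with this $\pi$.

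*Step 2: covers just beyond the cut.* Apply Lemma 5.2 to $wx\le wb+\varepsilon$. It gives $\theta_w\in[1/2,2]$. For each $h$, the numbers $wg_{j,h}/\theta_w$ differ from the $\alpha_j$ by at most $408\varepsilon=\gamma m\Delta/4$ in total. Moreover $2^{-\gamma^2m}\le\Delta\le1/m$, so Lemma 3.2 applies to them. Put
$$\tau:=\varepsilon'+4\Delta-w(\psi(0)-b),\qquad M:=3m^2.$$
Then $M|\tau|=O(m^4\varepsilon)$, which is at most $1/2$. So for $h=1,2$ and $q=0,\dots,M$ there is $\nu^{h,q}\in\{\pm1\}^m$ with
$$\Big|\sum_j\nu^{h,q}_j\,wg_{j,h}-q\tau\Big|\le2\Delta .$$
Choose $\nu$ uniformly from the list of $2M$ vectors
$$(\nu^{1,q+1},\,-\nu^{2,q}),\qquad(-\nu^{1,q},\,\nu^{2,q+1})\qquad(q=0,\dots,M-1),$$
where the two blocks correspond to $h=1,2$. Let $Y:=\psi(\nu)$. For every outcome,
$$\varepsilon'\le w(Y-b)\le\varepsilon'+8\Delta=(1-2/m)\varepsilon. \tag{5.5}$$
The sum of the list telescopes in both blocks. Hence
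$$|\mathbb E[\nu_{j,h}\mid\psi]|\le1/M\qquad\text{for all }j,h. \tag{5.6}$$

*Step 3: one inequality cannot exclude all these covers.* By (5.4) and (5.5), $Y\notin K$. Since $Y\in C_n$ satisfies the constraints from $\mathcal W$, every outcome has $cY>\delta$.

Put $\sigma:=\delta-cb\ge0$ and $\lambda:=cd$. As $b+\varepsilon d\in Q$, we have $\lambda\varepsilon\le\sigma$. Lemma 5.2 applied to $cx\le\delta$ gives a number $\theta_c$ with $|\theta_c-\lambda\theta_w|\le\sigma+|\lambda|\varepsilon$. Therefore
$$\sum_{j,h}|(c-\lambda w)g_{j,h}|\le(2m+408)(\sigma+|\lambda|\varepsilon)\le3m(\sigma+|\lambda|\varepsilon).$$
With (5.3) and (5.6) this yields $|\mathbb E\,(c-\lambda w)(Y-b)|\le(\sigma+|\lambda|\varepsilon)/m$. Consequently
$$\sigma<\mathbb E\,c(Y-b)\le\lambda\,\mathbb E\,w(Y-b)+\frac{\sigma+|\lambda|\varepsilon}m .$$
If $\lambda\ge0$, the right-hand side is at most $(1-2/m)\sigma+2\sigma/m=\sigma$, by (5.5). If $\lambda<0$, it is at most $\sigma/m$, because $\varepsilon'\ge\varepsilon/m$. Both cases are contradictory. □

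Once $\varepsilon$ has dropped to $\rho$, we move to the next row. There the same point yields a large violation again.

**Lemma 5.4.** *Let $Q\supseteq T_n$ be closed and convex, and let $t\le m-2$. If $b_t+\rho d_t\in Q$, then $b_{t+1}+\frac1{5m}d_{t+1}\in Q$.*

*Proof.* Let $cx\le\delta$ be valid for $Q$ and put $\sigma:=\sigma(b_{t+1})$. Using (5.2) for $b_{t+1}$ in each line, we have
$$\begin{aligned}
\rho\,cL_tu&\le\sigma(b_t)\le2m\sigma&&\text{by assumption,}\\
cL_tu_0-\rho\,cL_tu&\le\tfrac12\sigma(x_{t,t})\le m\sigma&&\text{by Lemma 3.3,}\\
cL'_{t+1}u-cL_tu_0&\le\tfrac12\sigma(x_{t,t+1})\le m\sigma&&\text{by (4.3),}\\
cL_{t+1}u-cL'_{t+1}u&\le\tfrac12\sigma(x_{t+1,t+1})\le\sigma&&\text{by (4.3).}
\end{aligned}$$
Adding these gives $cd_{t+1}\le5m\sigma$. So the claimed point satisfies every inequality valid for $Q$. □

We obtain the main theorem.

**Theorem 5.5.** *There is a constant $\kappa>0$ such that, for all sufficiently large $n$ and all $p\le2^{\kappa n}$,*
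$$\operatorname{rk}_{K_p}(H_n)\ge\kappa n^3 .$$
*The same bound holds for every operator that deduces from single inequalities, and for $GCG_S$ whenever $C_n\subseteq S\subseteq\mathbb Z^N$.*

*Proof.* Let $m$ be the largest even integer with $C_0m\le n$. For small $\kappa$ we have $p<2^{m-2}$. Let $R$ be the largest integer with $m^{-5}(1-C_1/m)^R\ge\rho$. Since $\rho=2^{-\Theta(m)}$, we have $R=\Theta(m^2)$.

By (5.1), $b_0+m^{-5}d_0\in H_n$. Suppose that some iterate of $K_p$ contains $b_t+m^{-5}d_t$. By Proposition 5.3 and convexity, the iterate $R$ rounds later contains $b_t+\rho d_t$. If $t\le m-2$, Lemma 5.4 and convexity show that it also contains $b_{t+1}+m^{-5}d_{t+1}$.

Hence $K_p^{mR}(H_n)$ contains $b_{m-1}+\rho d_{m-1}$, which is not in $T_n$ by (5.1). Since $mR=\Omega(n^3)$, the first claim follows. The second follows from Remark 2.2. □

The first closure $K_p(H_n)$ already satisfies every inequality whose validity for 2-factors follows from $p$ subtour constraints. For $p\ge3n$ this includes all comb inequalities. So the lower bound remains $\Omega(n^3)$ if all these inequalities, for $p=\lfloor2^{\kappa n}\rfloor$, are added to $H_n$ at the start.

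## 6. A matching upper bound

We adapt the scaling argument of Eisenbrand and Schulz [2003], using the equation $\sum_ex_e=n$. Scaling bit by bit would lose a logarithm. For general polytopes in the cube this loss was removed by Del Pia [2026], after Rothvoß and Sanità [2017] had suggested using simultaneous Diophantine approximation. The following pigeonhole lemma serves that purpose here, and we claim no novelty for the idea.

**Lemma 6.1.** *For every nonzero $c\in\mathbb Z^N$ there are integral vectors $0=c^0,c^1,\dots,c^l=c$, with $l=O(1+\log\|c\|_\infty)$, and numbers $\lambda_i>0$ such that $D_i:=\|c^i-\lambda_ic^{i-1}\|_\infty$ satisfies $D_i\le9$ and $\sum_iD_i\le68N$.*

*Proof.* Take $l$ minimal with $4^l>4\|c\|_\infty$, and let $v:=c/4^l$. For $0\le i\le l$ choose an integer $q_i\in[4^i/2,\,2\cdot4^i]$ and $c^i\in\mathbb Z^N$ minimizing $\eta_i:=\|q_iv-c^i\|_\infty$. Then $\eta_i\le1/2$ and $c^0=0$. We may take $q_l=4^l$ and $c^l=c$. With $\lambda_i:=q_i/q_{i-1}$ we get $D_i\le\eta_i+16\eta_{i-1}$.

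For $s\ge1$ let $A_s:=\{i\mid\eta_i\ge2^{-s}\}$, and consider the points $\sum_{i\in B}4^iv$ for $B\subseteq A_s$. Two of them differ by $\pm qv$ for an integer $q\in[4^i/2,\,2\cdot4^i]$, where $i$ is the largest index at which the subsets differ. So modulo $\mathbb Z^N$ they lie in distinct half-open grid cubes of side $2^{-s}$. Hence $|A_s|\le sN$, and
$$\sum_i\eta_i\le\sum_{s\ge1}2^{1-s}sN=4N.\qquad\square$$

**Theorem 6.2.** *The Chvátal-Gomory rank of $H_n$ is $O(n^3)$.*

*Proof.* We use that $F'=P'\cap F$ for every face $F$ of a rational polytope $P$ (see Schrijver [1986, Section 23.1]). For an edge set $I$, let $H_I$ and $T_I$ be the faces of $H_n$ and $T_n$ on which $x_e=1$ for all $e\in I$. If $|I|<n$ and a polytope $P\subseteq H_I$ satisfies $x_e<1$ for all $e\notin I$, then $P'=\emptyset$. Indeed, the cuts $x_e\le0$ contradict $\sum_ex_e=n$.

By Cramer's rule, $T_n$ is described by integral normals $c$ with $\log\|c\|_\infty=O(N\log N)$. Fix one of them and apply Lemma 6.1. Let $r(d,i)$ be the least $r$ such that, for all $I$ with $|I|\ge n-d$, the vector $c^i$ has the same maximum over the $r$-th closure of $H_I$ as over $T_I$. Here $\max\emptyset=-\infty$. Then $r(0,i)=0$, and the observation above gives $r(d,0)\le d$. We claim that for $d,i\ge1$,
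$$r(d,i)\le\max\{r(d-1,i),\,r(d,i-1)\}+1+4nD_i. \tag{6.1}$$

Let $|I|=n-d$, and apply as many rounds to $H_I$ as the maximum in (6.1) specifies. If $T_I$ is empty, so is the resulting polytope. Otherwise $c^{i-1}$ has the correct maximum. Since $|(c^i-\lambda_ic^{i-1})x|\le nD_i$ on $H_n$, the maximum of $c^i$ is too large by at most $2nD_i$. One round gives a bound $c^ix\le\delta$ with $\delta$ integral.

As long as $\delta$ exceeds the maximum over $T_I$, the face $c^ix=\delta$ has $x_e<1$ for all $e\notin I$, by the definition of $r(d-1,i)$. So one round removes this face, and the next gives $c^ix\le\delta-1$. This proves (6.1).

Each step in unwinding (6.1) lowers $d$ or $i$. Therefore
$$r(n,l)\le n+\sum_{i=1}^l(1+4nD_i)+n(1+36n)=O(N\log N+nN)=O(n^3).\qquad\square$$

Together with Theorem 5.5 and Remark 2.2 this determines the order of the rank.

**Corollary 6.3.** *Let $\kappa$ be as in Theorem 5.5 and $p\le2^{\kappa n}$. Every operator $M$ with $K_p(Q)\subseteq M(Q)\subseteq Q'$ for all $Q$ satisfies $\operatorname{rk}_M(H_n)=\Theta(n^3)$. This applies to the Chvátal-Gomory closure, the knapsack closure, and $GCG_S$ for every $C_n\subseteq S\subseteq\mathbb Z^N$.*

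## 7. Operators using two inequalities

Let $cx\le\delta$ be a split cut for a polytope $Q$, obtained from the disjunction $yx\le y_0$ or $yx\ge y_0+1$ with integral $y,y_0$. By Farkas' lemma there are $\mu_1,\mu_2\ge0$ such that
$$cx-\mu_1(yx-y_0)\le\delta\qquad\text{and}\qquad cx+\mu_2(yx-y_0-1)\le\delta$$
are valid for $Q$. Every integral point satisfying both inequalities satisfies the cut. So split cuts are deduced from two inequalities, as Pokutta [2011] observed for elementary splits. The following application of the facial disjunctions of Balas [1979] shows how much the second inequality is worth.

**Proposition 7.1.** *The split rank of $H_n$ is at most $n\lceil\log n\rceil+n$.*

*Proof.* Call a face of $H_n$ *finished* once the current split closure meets it only in points of $T_n$. If the two sides of a split meet a face $F$ in finished faces, then $F$ is finished one round later.

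For a path $\Pi$ that starts at node 1 and has at least one edge, let $F(\Pi)$ be the face on which its edges have value 1. If $\Pi$ is Hamiltonian, this face is a single tour.

Otherwise let $v$ be the last node of $\Pi$. For a set $A$ of nodes outside $\Pi$, let $F(\Pi,A)$ be the face of $F(\Pi)$ on which $\sum_{w\in A}x_{vw}=1$. If $A$ contains all these nodes, then $F(\Pi,A)=F(\Pi)$ by the degree and subtour constraints. If $|A|=1$, it is the face of a longer path. For $B\subseteq A$, the split on $\sum_{w\in B}x_{vw}$ divides $F(\Pi,A)$ into $F(\Pi,B)$ and $F(\Pi,A\setminus B)$.

By repeated halving, $F(\Pi)$ is finished $\lceil\log n\rceil$ rounds after the faces of all longer paths. So all faces $x_{1w}=1$ are finished within $n\lceil\log n\rceil$ rounds. Splitting on the edges at node 1, one after another, finishes $H_n$ in $n-1$ further rounds. □

## 8. Conclusions

On the subtour elimination polytope, solving a knapsack problem exactly for every cut improves on Chvátal-Gomory rounding by at most a constant factor in rank. This remains so when the knapsack is restricted to 2-factors with at most two cycles that satisfy $2^{\kappa n}$ chosen subtour constraints. A second inequality from the current relaxation improves the rank by a factor $\Omega(n^2/\log n)$.

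These are statements about exact convergence. The surviving points come exponentially close to $T_n$, so they give no substantial integrality gap. Our constants are also far too small to say anything about instances of practical size.

Two questions remain. We do not know whether the cubic bound holds with $2^{\alpha n}$ subtour constraints for every fixed $\alpha<1$. We also do not know whether the logarithm in Proposition 7.1 is necessary.
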